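# Converting Forwarding Gains into Ordered Backstepping Gains for Deadbeat Parking in Polar Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrator forwarding and backstepping give nearly identical deadbeat parking laws for the Dubins vehicle. We ask whether a change of gains makes them identical, and whether this persists when the steering passes through $n-2$ integrators. While the line-of-sight angle is acute, such a vehicle is a chain of $n$ integrators in logarithmic distance. We prove that each standard forwarding law for this chain, with gains $c_1,\dots,c_n$, equals exactly one standard backstepping law with nondecreasing real gains. These gains need not be positive. For every $n$, the smallest lies within one unit below the soft minimum $-\tau^{-1}\ln\sum_i e^{-\tau c_i}$, where $2\tau$ is the first positive zero of the Bessel function $J_0$. Equal forwarding gains must therefore be about $0.83\ln n$ or larger to give an ordered backstepping design with positive gains. When the Lyapunov weights are free, given nondecreasing backstepping gains reproduce a forwarding law exactly when they strictly majorize its gains.

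## I. Introduction

Polar coordinates have served in the design of parking feedback since the work of Aicardi et al. [1], most recently for bicycles [2] and tractor-trailers [3]. For the Dubins vehicle, Krstić, Kim, and Todorovski [4] used distance as time and obtained deadbeat parking by backstepping [5]. Krstić et al. [6] then solved the same problem by integrator forwarding [7]. They observed that, with equal gains, the two virtual steering inputs differ only by the polar angle, and concluded that the methods produce the same class of solutions. Their comparison concerns a second-order system. Explicit forwarding laws of every order are given in [8], which makes it possible to ask the question in general: which forwarding laws are backstepping laws, and with which gains?

This is an inverse eigenvalue problem, in which a real diagonal is added to a skew-symmetric tridiagonal matrix to produce a prescribed real spectrum. Friedland [9] showed that additive problems of this kind have $n!$ complex solutions, counted with multiplicity. For our matrix, the existence of a real solution is known from the theory of the Toda lattice. Rietsch [10] obtained a distinguished one in the nilpotent case. O'Connell [11] treated real spectra using the function of Givental [12] and Joe and Kim [13], which has a unique real critical point [14]. These works select their solution by total positivity, rather than by a condition on the gains. Znojil [15] met the case of coinciding eigenvalues in non-Hermitian quantum mechanics and computed solutions for small $n$, but found extrapolation to large $n$ infeasible.

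We consider *ordered* gains, meaning that each backstepping step has a gain at least as large as the preceding one. We first characterize the forwarding laws obtainable from given ordered gains by choosing the Lyapunov weights (Theorem 1). For the standard unit weights, we show that the known real solution is strictly ordered and that no other ordered solution exists (Theorem 2). Our main estimate determines the extreme gains to within an error below one, for all orders and all forwarding gains (Theorem 3). To our knowledge, these three statements are new. They concern the laws of [4, Thm. 1] and [6, Thm. 3] and their higher-order versions, not the other designs in those papers.

## II. Feedback Design with Steering Integrators

Let $v>0$ be constant and let $n\ge2$. We study
$$
\dot\rho=-v\cos\gamma,\qquad \dot\delta=\frac v\rho\sin\gamma,\qquad \dot\gamma=\frac v\rho\sin\gamma-\omega,\qquad \omega^{(n-2)}=u \tag{1}
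$$
on $\rho>0$, $\delta\in\mathbb R$, $|\gamma|<\pi/2$. Here $\rho$ is the distance to the target, $\delta$ the polar angle, $\gamma$ the line-of-sight angle, and $u$ the input. The case $n=2$ is the model of [4], [6].

### A. Distance as time

Following [4], let $\sigma=\ln(\rho_0/\rho)$. We write $D$, or a prime, for
$$
\frac{d}{d\sigma}=\frac{\rho}{v\cos\gamma}\frac d{dt},
$$
and set $x_k=D^{k-1}\delta$. Then $x_2=\tan\gamma$, and repeated differentiation gives
$$
\omega^{(j)}=(v/\rho)^{j+1}\varphi_j(x_2,\dots,x_{j+3}),\qquad 0\le j\le n-2, \tag{2}
$$
where
$$
\varphi_0=\sin\gamma-x_3\cos^3\gamma,\qquad
\varphi_{j+1}=\cos\gamma\Big[(j+1)\varphi_j+\sum_k x_{k+1}\frac{\partial\varphi_j}{\partial x_k}\Big].
$$
Each $\varphi_j$ is smooth, vanishes at the origin, and is affine in $x_{j+3}$ with coefficient $-\cos^{j+3}\gamma\neq0$. Hence (2) defines an invertible change of state and input. With $\bar\omega=-x_{n+1}$, we obtain
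$$
x_k'=x_{k+1}\quad(k<n),\qquad x_n'=-\bar\omega. \tag{3}
$$
Two linear laws for (3) give the same feedback $u$ if and only if their closed-loop characteristic polynomials agree.

### B. The two steering laws

*Forwarding* with gains $c=(c_1,\dots,c_n)$ uses
$$
\zeta_k=D^{n-k}\prod_{j<k}(D+c_j)\,\delta,\qquad \bar\omega=\sum_{k=1}^n c_k\zeta_k. \tag{4}
$$
Since $\zeta_1'=-\bar\omega$ and $\zeta_{k+1}'=\zeta_k'+c_k\zeta_k$, the target system is the cascade $\zeta_k'=-\sum_{j\ge k}c_j\zeta_j$. Its characteristic polynomial is
$$
F(s;c)=\prod_{i=1}^n(s+c_i).
$$
In particular, permuting the $c_i$ does not change the law.

*Backstepping* with gains $b=(b_1,\dots,b_n)$ and weights $w=(w_1,\dots,w_{n-1})>0$ uses $z_0=0$, $z_1=\delta$, and
$$
z_{k+1}=(D+b_k)z_k+w_{k-1}z_{k-1},\qquad 1\le k\le n, \tag{5}
$$
with $\bar\omega$ chosen so that $z_{n+1}=0$. Then
$$
V=\sum_{k=1}^n\frac{z_k^2}{w_1\cdots w_{k-1}}\quad\text{satisfies}\quad V'=-2\sum_{k=1}^n\frac{b_kz_k^2}{w_1\cdots w_{k-1}}. \tag{6}
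$$
The *standard* design, used in [4], has $w=\mathbf 1=(1,\dots,1)$. We allow real gains in both designs. By (6), $V$ is a strict Lyapunov function exactly when all $b_k$ are positive.

Let $S$ be the tridiagonal matrix with zero diagonal and $S_{k,k+1}=-S_{k+1,k}=\sqrt{w_k}$. The characteristic polynomial of the backstepping design is
$$
B(s;b,w)=\det(sI+A),\qquad A=\operatorname{diag}(b)+S.
$$
The two laws thus coincide if and only if
$$
B(\cdot\,;b,w)=F(\cdot\,;c), \tag{7}
$$
that is, if and only if $A$ has eigenvalues $c_1,\dots,c_n$. In that case, the traces of $A$ and $A^2$ give
$$
\sum_i b_i=\sum_i c_i,\qquad 2\sum_k w_k=\sum_i b_i^2-\sum_i c_i^2. \tag{8}
$$

### C. The second-order case

For $n=2$ and $w_1=1$, the ordered solution of (7) is
$$
b_{1,2}=\tfrac12\Big(c_1+c_2\mp\sqrt{(c_1-c_2)^2+4}\Big),
$$
so $b_1\ge\min\{c_1,c_2\}-1$. The forwarding theorem [6, Thm. 3] assumes gains above $2$, and the backstepping theorem [4, Thm. 1] assumes gains above $1$. Every controller of the former is therefore a controller of the latter. The converse fails, because $b_1=b_2$ gives nonreal poles.

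## III. Conversion of the Gains

We first determine how ordered gains and weights can vary while the controller stays fixed.

**Lemma 1.** *Let $b$ be nondecreasing with $b_1<b_n$, and let $w>0$. Suppose that the derivative of the polynomial $B$ at $(b,w)$ vanishes in a real direction $(\hat b,\hat w)\ne0$. Then, with $r_k=\hat b_1+\dots+\hat b_k$,*
$$
\sum_{k=1}^{n-1}r_k\frac{\hat w_k}{w_k}<0. \tag{9}
$$

*Proof.* Let $J$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $a_k=\sqrt{w_k}$, and put $a_0=a_n=0$. The complex symmetric matrix $H=\operatorname{diag}(b)+\mathrm iJ$ satisfies $\det(sI+H)=B$. Let $\hat H$ be its derivative in the given direction. Traces of powers of $H$ are polynomials in the coefficients of $B$, so $\operatorname{tr}(H^m\hat H)=0$ for all $m\ge0$.

Since $a_1,\dots,a_{n-1}\neq0$, the first coordinate vector is cyclic for $H$. Every matrix commuting with $H$ is therefore a polynomial in $H$. The range of $X\mapsto[H,X]=HX-XH$ is the annihilator of its kernel under the trace pairing, so $\hat H=[H,X]$ for some $X$. Transposition shows that $-X^\top$ is also a solution. Averaging, we may assume $X^\top=-X$. In components,
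$$
(b_j-b_k)X_{jk}+\mathrm i[J,X]_{jk}=\hat H_{jk}. \tag{10}
$$
The diagonal equations read $\hat b_k=2\mathrm i(a_{k-1}X_{k-1,k}-a_kX_{k,k+1})$. Summing them gives $X_{k,k+1}=\mathrm ir_k/(2a_k)$.

Let $Y$ be the strictly upper triangular part of $X$. For $j<k$ we have $[J,X]_{jk}=[J,Y]_{jk}$, and $\operatorname{tr}(Y^*[J,Y])$ is real. Above the diagonal, $\hat H$ vanishes except for the entries $\hat H_{k,k+1}=\mathrm i\hat w_k/(2a_k)$. We multiply (10) by $\overline{X_{jk}}$, sum over $j<k$, and take real parts to obtain
$$
\sum_{k=1}^{n-1} r_k\frac{\hat w_k}{w_k}=-4\sum_{j<k}(b_k-b_j)|X_{jk}|^2\le0.
$$

Suppose that equality holds. Then $(b_j-b_k)X_{jk}=0$ for all $j,k$. For $k\ge j+2$, equation (10) becomes
$$
a_{j-1}X_{j-1,k}+a_jX_{j+1,k}=a_{k-1}X_{j,k-1}+a_kX_{j,k+1}. \tag{11}
$$
Choose $m$ with $b_m<b_{m+1}$, so that $X_{jk}=0$ for $j\le m<k$. Using (11) with $k=m+1,m,\dots,3$ shows successively that columns $m,m-1,\dots,2$ of $Y$ vanish. Using it with $j=m,\dots,n-2$ shows that rows $m+1,\dots,n-1$ of $Y$ vanish. Hence $X=0$ and $\hat H=0$, a contradiction. ∎

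### A. Backstepping with free weights

**Theorem 1.** *Let $b,c\in\mathbb R^n$ be nondecreasing, and let $\mu_k=\sum_{i\le k}(c_i-b_i)$. There exist weights $w>0$ satisfying (7) if and only if*
$$
\mu_k>0\quad(1\le k<n),\qquad \mu_n=0. \tag{12}
$$
*These weights are unique. Furthermore, for fixed $c$, different nondecreasing vectors $b$ have different weights.*

*Proof.* Let $\mathcal P$ be the convex set of pairs $(b,c)$ of nondecreasing vectors with $b_1<b_n$ and $\mu_n=0$. Pairs satisfying (12) lie in $\mathcal P$. So do pairs admitting weights, since for constant $b$ the identities (8) would give $\sum c_i^2<(\sum c_i)^2/n$.

On $\mathcal P$, the coefficients of $s^{n-1}$ in (7) agree, which leaves $n-1$ equations for $w$. By Lemma 1 with $\hat b=0$, their Jacobian with respect to $w$ is invertible whenever $w>0$. Each positive solution thus continues smoothly, and locally uniquely, to nearby points of $\mathcal P$.

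Call a *cell* a subset of $\mathcal P$ obtained by prescribing a strict sign for each of $\mu_1,\dots,\mu_{n-1}$. Cells are convex. We claim that the number of positive solutions is constant on each cell.

Take a sequence of pairs converging within a cell, together with positive solutions $w$. These solutions are bounded by (8), and every limit point $w\ge0$ solves (7). If $w_k=0$ in the limit, then $A$ splits into two diagonal blocks. Since $S$ is skew-symmetric, the eigenvalues of the blocks have real parts in $[b_1,b_k]$ and $[b_{k+1},b_n]$, respectively. The first block then has eigenvalues $c_1,\dots,c_k$. Its trace gives $\mu_k=0$, which is impossible in a cell. All limit points are therefore positive. Together with local continuation, this makes the number of positive solutions finite and locally constant, proving the claim.

We now count the solutions at one point of each cell. Choose $\nu_1,\dots,\nu_{n-1}$ with the signs of the cell, put $\nu_0=\nu_n=0$, and let
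$$
b_i=i,\qquad c_i=i+\varepsilon(\nu_i-\nu_{i-1}). \tag{13}
$$
For small $\varepsilon>0$ this pair belongs to the cell, and (8) gives
$$
\sum_k w_k\le\varepsilon\sum_k\nu_k. \tag{14}
$$
If one of the signs is negative, we can choose $\sum\nu_k<0$, so the cell has no solutions. Any point of $\mathcal P$ with $\mu_k\le0$ for some $k<n$ is a limit of points of such cells, as one sees by moving it toward a point (13) with all signs negative. By local continuation, it has no solutions either. This proves the necessity of (12).

For the remaining cell, take $\nu_1=\dots=\nu_{n-1}=1$, and let $\Pi(s)=\prod_i(s+i)$. At $w=0$ and $\varepsilon=0$ we have $B=F=\Pi$ and
$$
\frac{\partial B}{\partial w_k}=\Pi(s)\Big(\frac1{s+k}-\frac1{s+k+1}\Big),\qquad
\frac{\partial F}{\partial\varepsilon}=\sum_{k=1}^{n-1}\frac{\partial B}{\partial w_k}.
$$
The polynomials $\partial B/\partial w_k$ are linearly independent. The inverse function theorem gives exactly one solution near zero, namely $w=\varepsilon\mathbf 1+O(\varepsilon^2)>0$. By (14), every positive solution is near zero. The count on this cell is therefore one.

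Finally, fix $c$ and let $b\ne\tilde b$ be nondecreasing vectors satisfying (12), with weights $w$ and $\tilde w$. The segment between them satisfies (12), and the weights vary smoothly along it. Integrating (9) with $\hat b=\tilde b-b$ gives $\sum_k r_k\ln(\tilde w_k/w_k)<0$. Thus $\tilde w\neq w$. ∎

Condition (12) says that the diagonal of $A$ strictly majorizes its spectrum. For symmetric matrices, the Schur–Horn theorem [16] gives majorization in the opposite direction.

### B. Standard backstepping

With $w=\mathbf 1$, the gains can be computed by convex minimization. Consider real variables $y^m_i$, $1\le i\le m\le n-1$, where superscripts are indices, and fix $y^n_1=\dots=y^n_n=0$. For $1\le i<m\le n$, define
$$
p^m_i=\exp(y^{m-1}_i-y^m_i),\qquad q^m_i=\exp(y^m_{i+1}-y^{m-1}_i),
$$
and put $p^m_m=q^m_0=0$ for $1\le m\le n$. The function used in [11]–[14] is, in our sign convention,
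$$
W(y)=\sum_{1\le i<m\le n}(p^m_i+q^m_i)+\sum_{m=1}^{n-1}(c_m-c_{m+1})\sum_{i=1}^m y^m_i. \tag{15}
$$

**Theorem 2.** *For every $c\in\mathbb R^n$ there is exactly one nondecreasing $b\in\mathbb R^n$ for which the standard backstepping law equals the forwarding law (4). This vector is strictly increasing. It is given by*
$$
b_i=c_n-p^n_i+q^n_{i-1}, \tag{16}
$$
*evaluated at the unique minimizer of (15).*

*Proof.* Uniqueness follows from the last assertion of Theorem 1. For completeness, we recall the known construction of a real solution before proving that it is ordered.

Let $M$ be the largest exponent appearing in the $p^m_i$ and $q^m_i$. We have $M\ge0$ because $p^n_iq^n_i=1$. The inequalities $y^m_{i+1}-M\le y^{m-1}_i\le y^m_i+M$ give $|y|_\infty\le nM$. Hence $W\ge e^{|y|_\infty/n}-C|y|_\infty$ for some constant $C$. The exponents determine $y$, so $W$ is also strictly convex, and it has a unique minimizer.

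At the minimizer, define
$$
b^m_i=c_m-p^m_i+q^m_{i-1}\quad(1\le i\le m),\qquad w^m_i=p^m_iq^m_i\quad(1\le i<m),
$$
with $w^m_0=w^m_m=0$. Stationarity of $W$ and the definitions of $p,q$ give, respectively,
$$
b^{m-1}_i=c_m-p^m_i+q^m_i\quad(1\le i<m),\qquad w^{m-1}_i=q^m_ip^m_{i+1}\quad(0\le i<m). \tag{17}
$$
These relations describe a step of Rutishauser's LR transformation [17]. Let $L$ be the $m\times m$ unit lower bidiagonal matrix with subdiagonal $q^m_i$. Let $U$ be upper bidiagonal with diagonal $-p^m_i$ and unit superdiagonal. The last row of $UL$ is zero, so (17) gives
$$
\begin{aligned}
B(s;b^m,w^m)&=\det\big((s+c_m)I+LU\big)=\det\big((s+c_m)I+UL\big)\\
&=(s+c_m)B(s;b^{m-1},w^{m-1}).
\end{aligned}
$$
Since $b^1_1=c_1$ and $w^n=\mathbf 1$, the vector (16) solves (7).

To prove the ordering, note from (17) that, for $1\le i<m$,
$$
b^{m-1}_i-b^m_i=\frac{w^m_i-w^{m-1}_{i-1}}{p^m_i},\qquad
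b^m_{i+1}-b^{m-1}_i=\frac{w^m_i-w^{m-1}_i}{q^m_i}. \tag{18}
$$
Their sum is
$$
b^m_{i+1}-b^m_i=\frac{w^m_i-w^{m-1}_{i-1}}{p^m_i}+\frac{w^m_i-w^{m-1}_i}{q^m_i}. \tag{19}
$$
If $m<n$, applying (18) at level $m+1$ also gives
$$
b^m_{i+1}-b^m_i=\frac{w^{m+1}_{i+1}-w^m_i}{p^{m+1}_{i+1}}+\frac{w^{m+1}_i-w^m_i}{q^{m+1}_i}. \tag{20}
$$
Equating (19) and (20) shows that each $w^m_i$ with $1\le i<m<n$ is an average, with positive coefficients, of $w^{m-1}_{i-1}$, $w^{m-1}_i$, $w^{m+1}_i$, and $w^{m+1}_{i+1}$. All other entries of the array are $0$ or $1$.

Suppose that the maximum over $1\le i<m<n$ is at least $1$. It is then the maximum of the whole array, so it passes from $(m,i)$ to $(m-1,i-1)$. Repeating this step reaches an entry with lower index $0$, which is zero, a contradiction. Hence all $w^{n-1}_i<1$, and (19) with $m=n$ gives $b_{i+1}>b_i$. ∎

## IV. The Smallest Backstepping Gain

Whether the converted design has positive gains is decided by $b_1$. Let $j_0=2.4048255\ldots$ be the first positive zero of $J_0$, and define
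$$
\tau=\frac{j_0}2,\qquad \operatorname{smin}(c)=-\frac1\tau\ln\sum_{i=1}^n e^{-\tau c_i},\qquad \operatorname{smax}(c)=-\operatorname{smin}(-c).
$$

**Theorem 3.** *For every $n\ge2$ and every $c\in\mathbb R^n$, the ordered standard backstepping gains of Theorem 2 satisfy*
$$
\boxed{\ \operatorname{smin}(c)-1<b_1\le\operatorname{smin}(c)\ } \tag{21}
$$
*and $\operatorname{smax}(c)\le b_n<\operatorname{smax}(c)+1$.*

*Proof.* The replacement of $c$ by $-c$ and of $b$ by $(-b_n,\dots,-b_1)$ preserves (7), so it suffices to prove (21). Adding one constant to all $b_i$ and $c_i$, we may assume $b_1=0$. Since $\ln(1/0.31)<\tau$, it is enough to show that
$$
0.31\le R\le1,\qquad R:=\sum_i e^{-\tau c_i}=\operatorname{tr}e^{-\tau A}. \tag{22}
$$
Put $\xi_i=e^{-\tau b_i}$ for $i\le n$ and $\xi_i=0$ for $i>n$. Then $1=\xi_1\ge\xi_2\ge\cdots$.

*Step 1: expansion over closed walks.* With $\Lambda=-\tau\operatorname{diag}(b)$, iterating the variation-of-constants formula gives
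$$
e^{-\tau A}=\sum_{\ell\ge0}(-\tau)^\ell\int_{\substack{u_0+\dots+u_\ell=1\\ u_j\ge0}}e^{u_0\Lambda}Se^{u_1\Lambda}\cdots Se^{u_\ell\Lambda}\,du_1\cdots du_\ell.
$$
The trace of each term is a sum over closed nearest-neighbor walks in $\{1,\dots,n\}$. Such a walk has $\ell=2k$ steps, and the entries of $S$ along it have product $(-1)^k$.

For $k\ge1$, the times $u_0$ and $u_{2k}$ are spent at the same site. Merge them into $t_0=u_0+u_{2k}$, and write $t_l=u_l$ for $0<l<2k$. This introduces a factor $t_0$. The sum over walks is invariant under cyclic shifts, so this factor can be replaced by $1/(2k)$. The remaining simplex has volume $1/(2k-1)!$.

A closed walk is determined by its lowest site $i$ and one of $\binom{2k}k$ step sequences. Choose the step sequence uniformly, and let $h_0,\dots,h_{2k-1}$ be the heights above the lowest site. Independently, choose $(t_0,\dots,t_{2k-1})$ uniformly on the simplex. We obtain
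$$
R=\sum_{k\ge0}(-1)^k\alpha_kZ_k,\qquad \alpha_k=\frac{\tau^{2k}}{(k!)^2},\qquad Z_k=\sum_{i\ge1}\mathbb E\prod_{l=0}^{2k-1}\xi_{i+h_l}^{\,t_l},
$$
with $Z_0=\sum_i\xi_i$. Walks that pass beyond $n$ contribute zero. The series converges absolutely because $0\le Z_k\le Z_0$.

By the choice of $\tau$, we have $\sum_{k\ge0}(-1)^k\alpha_k=J_0(2\tau)=0$. The term $Z_0$, which can grow with $n$, therefore cancels. With $\Delta_k=Z_0-Z_k$,
$$
R=\sum_{k\ge1}(-1)^{k+1}\alpha_k\Delta_k,\qquad \sum_{k\ge1}(-1)^{k+1}\alpha_k=1. \tag{23}
$$
We will use the following values, the first four with errors below $10^{-5}$:
$$
\alpha_1\approx1.44580,\quad \alpha_2\approx0.52258,\quad \alpha_3\approx0.08395,\quad \alpha_4\approx0.00759,\quad \sum_{k\ge5}k\alpha_k<0.003. \tag{24}
$$

*Step 2: bounds for every $k\ge1$.* Since $h_l\le k$, the product in $Z_k$ is at least $\xi_{i+k}$. Thus $\Delta_k\le\xi_1+\dots+\xi_k$. All $h_l$ have the same distribution, so the weighted arithmetic–geometric mean inequality gives
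$$
Z_k\le\sum_{i\ge1}\mathbb E\,\xi_{i+h_0}\le Z_0-\mathbb P(h_0\ge1).
$$
The sequences with $h_0=0$ are the Dyck paths, so $\mathbb P(h_0=0)=1/(k+1)$. Consequently,
$$
\frac k{k+1}\le\Delta_k\le1+(k-1)\xi_2\le k. \tag{25}
$$

Introduce the means
$$
M_i=\frac{\xi_i+\xi_{i+1}}2,\qquad L_i=\int_0^1\xi_i^{\,t}\xi_{i+1}^{1-t}\,dt,\qquad G_i=\sqrt{\xi_i\xi_{i+1}},
$$
which satisfy $\xi_{i+1}\le L_i\le M_i$. We have $Z_1=\sum L_i$ and $Z_0=\frac12+\sum M_i$, so
$$
\Delta_1=\tfrac12+\mathcal E,\qquad \mathcal E:=\sum_{i\ge1}(M_i-L_i)\ge0. \tag{26}
$$

Next, group the factors in $Z_k$ into the consecutive pairs $(2l,2l+1)$. Each pair occupies adjacent sites. Given the sums $t_{2l}+t_{2l+1}$, each sum is split uniformly within its pair. The arithmetic–geometric mean inequality, with these sums as weights, gives
$$
Z_k\le\sum_{i\ge1}\mathbb E\,L_{i+\min(h_0,h_1)}\le Z_1-L_1\,\mathbb P\big(\min(h_0,h_1)\ge1\big).
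$$
For $k=2$, two of the six height sequences are cyclic shifts of $(0,1,0,1)$, and four are cyclic shifts of $(0,1,2,1)$. The last probability is then $1/3$. Hence
$$
\Delta_k\ge\Delta_1,\qquad \Delta_2\ge\Delta_1+\xi_2/3. \tag{27}
$$

*Step 3: an upper bound for $\Delta_2$.* Put $g_i=\xi_i^{1/4}$. Jensen's inequality, applied to the six sequences just listed, gives
$$
Z_2\ge\frac13\sum_iG_i+\frac23\sum_i g_ig_{i+1}^2g_{i+2}.
$$
We multiply the inequality
$$
g_ig_{i+2}\ge\tfrac12(g_i^2+g_{i+2}^2)-(g_i-g_{i+1})^2-(g_{i+1}-g_{i+2})^2
$$
by $g_{i+1}^2$ and sum over $i\ge1$. With $K_i=(g_i^2+g_{i+1}^2)(g_i-g_{i+1})^2$, this yields
$$
\sum_i g_ig_{i+1}^2g_{i+2}\ge\sum_i(G_i-K_i)-\tfrac12G_1.
$$
Since $G_1\le1$, it follows that
$$
\Delta_2\le\frac56+\sum_i\Big(M_i-G_i+\frac23K_i\Big).
$$
If $\xi_{i+1}>0$, write $\xi_i=G_ie^\eta$ and $\xi_{i+1}=G_ie^{-\eta}$. Then
$$
M_i-G_i+\frac23K_i=G_i\Big(\frac73\cosh\eta-\frac83\cosh\frac\eta2+\frac13\Big),\qquad
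M_i-L_i=G_i\Big(\cosh\eta-\frac{\sinh\eta}\eta\Big).
$$
Both brackets vanish at $\eta=0$. For $m\ge1$, their coefficients of $\eta^{2m}/(2m)!$ are $\frac73-\frac83\,4^{-m}$ and $\frac{2m}{2m+1}$. The ratio of the first to the second is $\frac52$ for $m=1$, is $\frac{65}{24}$ for $m=2$, and is below $\frac{49}{18}$ for $m\ge3$. All three numbers are below $\frac{11}4$. The case $\xi_{i+1}=0$ follows by continuity, and so
$$
\Delta_2\le\frac56+\frac{11}4\mathcal E. \tag{28}
$$

*Step 4: proof of (22).* For the upper bound, apply (27) to the even terms of (23) and (25) to the odd terms with $k\ge3$:
$$
\begin{aligned}
R-1&=\sum_{k\ge1}(-1)^{k+1}\alpha_k(\Delta_k-1)\\
&\le-\Big(\alpha_1-\sum_{k\ge2\text{ even}}\alpha_k\Big)(1-\Delta_1)-\Big(\frac{\alpha_2}3-\sum_{k\ge3\text{ odd}}(k-1)\alpha_k\Big)\xi_2.
\end{aligned}
$$
By (24), the two large brackets exceed $0.9$ and $0.003$, respectively. Since $\Delta_1\le1$, we get $R\le1$.

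For the lower bound, (23)–(26) and (28) give
$$
R\ge\Big(\frac{\alpha_1}2-\frac{5\alpha_2}6+\frac{3\alpha_3}4-4\alpha_4-0.003\Big)+\Big(\alpha_1-\frac{11}4\alpha_2\Big)\mathcal E.
$$
The two brackets exceed $0.316$ and $0.008$, respectively. This proves (22). ∎

**Corollary 1.** *Let $\kappa_n=\sup_{c\in\mathbb R^n}(\min_ic_i-b_1)$, where $b$ is given by Theorem 2. Then*
$$
\frac2{j_0}\ln n\le\kappa_n\le\frac2{j_0}\ln n+1.
$$
*The forwarding law with all gains equal to $\lambda$ is a standard backstepping law with positive nondecreasing gains if $\lambda\ge\frac2{j_0}\ln n+1$. It is not such a law if $\lambda\le\frac2{j_0}\ln n$.*

This follows from Theorems 2 and 3, because $\operatorname{smin}(c)\ge\min_ic_i-\tau^{-1}\ln n$, with equality for equal gains. Equal gains also show that no other value of $\tau$ gives an error bounded independently of $n$.

The growing loss comes from clustering of the forwarding gains. If $c_k\ge c_1+(k-1)d$ for some $d>0$, then (21) gives $b_1>c_1-1+\tau^{-1}\ln(1-e^{-\tau d})$ for every $n$.

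## V. Deadbeat Parking with the Converted Gains

### A. Parking estimates

**Corollary 2.** *Consider (1) with the forwarding law (2), (4), and suppose that $\operatorname{smin}(c)\ge1$. Let $b$ be given by Theorem 2, and let $N$ be the condition number of the linear map $x\mapsto z$ defined by (5) with $w=\mathbf 1$. Then $b_1>0$, and $|z|^2$ is a strict Lyapunov function for (3) in closed loop. From every initial state with $\rho_0>0$ and $|\gamma_0|<\pi/2$, the distance reaches zero at a time*
$$
T\le t_1:=\frac{\rho_0}v\sqrt{1+N^2|x(0)|^2},
$$
*and, for $t\in[0,T)$,*
$$
\rho(t)\le\rho_0(1-t/t_1),\qquad |x(t)|\le N(1-t/t_1)^{b_1}|x(0)|.
$$
*If $\operatorname{smin}(c)\ge n$, then also $\omega^{(j)}(t)\to0$ as $t\to T$ for $0\le j\le n-2$.*

*Proof.* Theorem 3 gives $b_1>0$. The linear closed loop exists for all $\sigma\ge0$, and (6) gives $|x|\le N(\rho/\rho_0)^{b_1}|x(0)|$. In particular $\tan\gamma=x_2$ stays bounded, and $\dot\rho=-v/\sqrt{1+x_2^2}\le-\rho_0/t_1$. This proves the estimates. The functions $\varphi_j$ are smooth and vanish at zero, and $x_{n+1}$ is linear in $x$. Hence (2) gives $\omega^{(j)}=O(\rho^{\,b_1-j-1})$. If $\operatorname{smin}(c)\ge n$, then $b_1>n-1$, so all these exponents are positive. ∎

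Forwarding parks the vehicle for any positive $c_i$, since $F$ is then Hurwitz. The condition on the soft minimum ensures that the backstepping Lyapunov function certifies it as well.

### B. On the two classes of steering laws

In the reverse direction, separation of the gains is sufficient.

**Proposition 1.** *A standard backstepping law with $b_1>0$ and $b_{k+1}-b_k\ge2$ for all $k$ is a forwarding law with positive gains. For every $n\ge2$, the constant $2$ cannot be lowered.*

*Proof.* The eigenvalues of $A$ have real parts at least $b_1$, so we need only show that they are real. By continuity, we may assume that all gaps exceed $2$. Fix $k<n$ and let $\lambda=(b_k+b_{k+1})/2$. Denote the principal minors of $A-\lambda I$ on $\{1,\dots,j\}$ and $\{j,\dots,n\}$ by $(-1)^jP_j$ and $Q_j$, with $P_0=Q_{n+1}=1$ and $P_{-1}=Q_{n+2}=0$. Then
$$
P_j=(\lambda-b_j)P_{j-1}+P_{j-2},\qquad Q_j=(b_j-\lambda)Q_{j+1}+Q_{j+2}.
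$$
Since $|b_j-\lambda|>1$ for all $j$, we get $P_k>P_{k-1}>0$ and $Q_{k+1}>Q_{k+2}>0$. Therefore
$$
(-1)^k\det(A-\lambda I)=P_kQ_{k+1}-P_{k-1}Q_{k+2}>0.
$$
Together with the signs as $\lambda\to\pm\infty$, this gives $n$ real eigenvalues.

For sharpness, fix $0\le b_2-b_1<2$ and let $b_3,\dots,b_n\to\infty$ with large gaps. Then $B/(b_3\cdots b_n)$ converges locally uniformly to $(s+b_1)(s+b_2)+1$, whose roots are nonreal. Hence $B$ eventually has nonreal roots. ∎

The ordering is a real restriction in Theorems 2 and 3. For $n=5$, the gains $b=\lambda\mathbf 1+(a,d,0,-d,-a)$ give $B=(s+\lambda)^5$ exactly when
$$
a^2+d^2=4,\qquad (ad+1)^2=2a^2-2.
$$
The ordered solution is $(a,d)\approx(-1.885,-0.668)$. There is also an unordered solution $(a,d)\approx(1.190,-1.607)$, whose smallest gain is larger. We do not know whether unordered gains can keep the loss bounded as $n\to\infty$.

Finally, the case $c=0$ settles the large-$n$ growth of the monotone potentials in the problem of [15]. Let $J$ be the adjacency matrix of the path on $n$ sites. By Theorem 2, there is exactly one nondecreasing real $b$ for which the discrete Schrödinger operator $-J+\mathrm i\operatorname{diag}(b)=\mathrm iH$ is nilpotent. Since $H$ has a cyclic vector, this is an exceptional point of order $n$. Uniqueness forces $b_i=-b_{n+1-i}$, and Theorem 3 gives
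$$
\frac2{j_0}\ln n\le\max_i|b_i|<\frac2{j_0}\ln n+1.
$$
For $n=2,3,4,5$, the amplitudes are approximately $1$, $1.414$, $1.684$, and $1.885$, while the lower bounds are $0.576$, $0.914$, $1.153$, and $1.339$.
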